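# Quantum Minimax Theorem with Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka's quantum minimax theorem identifies the minimax risk with the supremum of the Bayes risks. We determine how fast this supremum is approached by priors with $N$ atoms. For a $d$-level system, $m$ decisions and a loss in $[0,1]$, the worst-case gap has order $\min\{1,\sqrt{(d/N)\log(2+md/N)}\}$ until $N$ reaches order $md^2$, where it vanishes. We also give an entropy bound for compact decision spaces, which is optimal for Lipschitz losses on a cube. The upper bounds hold for every parameter set and every closed convex class of measurements, and need no regularity of the model.

## 1 Introduction

The usual way to certify that no measurement beats a given worst-case risk is to exhibit a prior with a large Bayes risk. Tanaka [1] extended the classical theorems of Wald [2] and Le Cam [3] and showed that this method loses nothing:

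$$V:=\inf_{\mathbf M}\sup_\theta R_{\mathbf M}(\theta)=\sup_\pi\inf_{\mathbf M}\int R_{\mathbf M}\,d\pi. \tag{1}$$

Here $\mathbf M$ ranges over a closed convex class of POVMs. The parameter and decision spaces are compact metric spaces, the model satisfies a regularity condition, and the loss is lower semicontinuous.

Priors used in computation have finitely many atoms. For instance, Fujiki and Tanaka [4] obtain least favorable priors from a semidefinite program on a grid. Equality (1) does not say how many atoms a certificate needs. Let $V_N$ be its right-hand side with the priors restricted to at most $N$ atoms. For a $d$-level system and a loss in $[0,1]$ we prove three things.

1. The gap $V-V_N$ obeys an explicit bound in terms of $d$, $N$ and the covering numbers of the decision space (Theorem 3).
2. With $m$ decisions, the number of atoms needed for accuracy $\varepsilon$ is, in the worst case and up to absolute constants,
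$$\min\Big\{md^2,\ \frac d{\varepsilon^2}\log(2+m\varepsilon^2)\Big\}. \tag{2}$$
3. For Lipschitz losses on $[0,1]^k$ and $N\ge d$, the worst-case gap has order $\sqrt{d/N}\min\{1,(d^2/N)^{1/k}\}$. For commuting models it is $O((d/N)^{1/2+1/k})$, so noncommutativity has a real cost.

A small example shows why many atoms can be necessary. Alice sends either one of four pure qubit states $\rho_1,\dots,\rho_4$ forming a regular tetrahedron, or the state $\rho_*=I/2$. Bob must say whether the state is pure. His Bayes error is

$$\tfrac12\Big(1-\Big\|\sum_{i=1}^4\pi_i\rho_i-\pi_*\rho_*\Big\|_1\Big).$$

The four pure states are linearly independent. Hence the value $1/2$ is reached only at $\pi_*=1/2$, $\pi_i=1/8$, and Alice needs all five states. Our lower bound is a quantitative, high-dimensional form of this example.

Some special cases of (2) are known. For games without data ($d=1$), Althöfer [5] and Lipton and Young [6] obtained $O(\varepsilon^{-2}\log m)$ by sampling. Spencer's theorem [7] improves the logarithm to $\log(2+m\varepsilon^2)$; see [8]. For $m=2$, the order $d/\varepsilon^2$ appears in the learning theory of measurements [9]. For general $d$ and $m$, Carathéodory's theorem gives $O(md^2)$, matrix concentration [10] gives $O(d\varepsilon^{-2}\log(md))$, and spectral sparsification [11] gives $O(md/\varepsilon^2)$. None of these, nor their minimum, is optimal in all ranges.

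Section 2 collects the cited tools and Section 3 sets up the decision problem. Section 4 proves the minimax theorem with its rate. Section 5 proves the lower bounds. The Gaussian estimate behind the upper bound is proved in the Appendix.

## 2 Preliminary

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\gamma$ for the standard Gaussian measure, and $\gamma_E$ for the one on a subspace $E$. The symbols $\|\cdot\|$ and $|\cdot|$ are the operator and Euclidean norms. The symbol $\|\cdot\|_1$ is the trace norm of a matrix and the $\ell_1$ norm of a vector.

**Proposition 1** (Rothvoss [12]). There is an absolute $\delta\in(0,1)$ with the following property. Let $n\ge1/\delta$, and let $E\subseteq\mathbf R^n$ be a subspace of codimension at most $\delta n$. Every closed symmetric convex $K\subseteq E$ with $\gamma_E(K)\ge e^{-\delta n}$ contains a point of $[-1,1]^n$ with at least $\delta n$ coordinates equal to $\pm1$.

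**Proposition 2** (Royen [13]). Closed symmetric convex sets satisfy $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$.

**Proposition 3.**

(i) (Hargé [14]) If a probability measure $\mu$ has an even log-concave density with respect to $\gamma$, then $\int F\,d\mu\le\int F\,d\gamma$ for every convex $F$.

(ii) (See [10].) Hermitian matrices satisfy $\int\operatorname{Tr}\exp(\sum x_iA_i)\,d\gamma\le\operatorname{Tr}\exp(\frac12\sum A_i^2)$.

**Proposition 4** (see [15]). A $k\times n$ standard Gaussian matrix with $k\le n$ has extreme singular values satisfying $\mathbb E s_{\min}\ge\sqrt n-\sqrt k$ and $\mathbb E s_{\max}\le\sqrt n+\sqrt k$. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.

## 3 Quantum statistical decision theory

### 3.1 Quantum statistical models

A *model* is any map $\rho$ from a nonempty set $\Theta$ to the density operators on a Hilbert space. It has *type* $(d,\ell)$ if its states are supported in a common $d$-dimensional subspace and their real linear span has dimension at most $\ell$. A model on $\mathbf C^d$ has type $(d,d^2)$. If its states commute, it has type $(d,d)$.

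### 3.2 Loss functions

The decision space $U$ is a compact metric space. A *loss* is a function $w:\Theta\times U\to[0,\infty]$ such that each $w(\theta,\cdot)$ is lower semicontinuous.

When $0\le w\le1$, let $m(s)$ be the least size of a set $U'\subseteq U$ such that every $u\in U$ has some $u'\in U'$ with

$$\sup_\theta|w(\theta,u)-w(\theta,u')|\le s.$$

We put $m(s)=\infty$ if there is no finite such set.

### 3.3 POVMs and weak topology

We give the POVMs on the Borel sets of $U$ the weakest topology in which $\mathbf M\mapsto\int f(u)\operatorname{Tr}TM(du)$ is continuous for all $f\in C(U)$ and all trace-class $T$. This space is compact, by a result of Holevo quoted in [1, Section 3.3]. Throughout, $\mathcal P$ is a nonempty closed convex subset of it.

### 3.4 Risk functions and optimality

For a finitely supported prior $\pi$ put

$$R_{\mathbf M}(\theta)=\int w(\theta,u)\operatorname{Tr}\rho(\theta)M(du),\qquad r_{\mathbf M}(\pi)=\sum_{\pi(\theta)>0}\pi(\theta)R_{\mathbf M}(\theta).$$

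Define

$$V=\inf_{\mathbf M\in\mathcal P}\sup_\theta R_{\mathbf M}(\theta),\qquad V_N=\sup_{|\operatorname{supp}\pi|\le N}\ \inf_{\mathbf M\in\mathcal P}r_{\mathbf M}(\pi).$$

Clearly $V_1\le V_2\le\dots\le V$.

## 4 Quantum minimax theorem

We begin with the qualitative statement. Its proof is the classical compactness argument, as in Le Cam [3].

**Theorem 1.** For every model and loss, $V_N\uparrow V$, and the infimum defining $V$ is attained.

*Proof.* Let $v=\sup_NV_N$. We may assume $v<\infty$. Fix a nonempty finite $F\subseteq\Theta$ and $\varepsilon>0$, and let $\pi_0$ be uniform on $F$. The set

$$S=\{y\in\mathbf R^F:\ y\ge R_{\mathbf M}|_F\text{ for some }\mathbf M\in\mathcal P\}$$

is convex and upward closed. It is nonempty because $\pi_0$ has finite Bayes risk.

Suppose that the constant vector $v+\varepsilon$ is not in $S$. Separation gives a prior $\pi$ on $F$ with $\langle\pi,y\rangle\ge v+\varepsilon$ on $S$. For $0<t<1$, every $\mathbf M\in\mathcal P$ then satisfies

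$$r_{\mathbf M}((1-t)\pi+t\pi_0)\ge(1-t)(v+\varepsilon),$$

including those whose risk is infinite somewhere on $F$. For small $t$ this contradicts the definition of $v$.

Thus the sets $\{\mathbf M\in\mathcal P:R_{\mathbf M}(\theta)\le v+\varepsilon\}$, indexed by $\theta$ and $\varepsilon$, have the finite intersection property. They are closed, since $w(\theta,\cdot)$ is an increasing limit of continuous functions. By compactness they have a common point. ∎

Theorem 1 contains (1), because the right-hand side of (1) lies between $\sup_NV_N$ and $V$. To obtain a rate we need the following lemma.

**Lemma 1.** Let $A_1,\dots,A_n$ be Hermitian $D\times D$ matrices with $\sum A_i^2\le I$. For $t\ge30$,

$$\gamma\Big\{x:\Big\|\sum_ix_iA_i\Big\|\le t\Big\}\ge\exp\big(-20De^{-t^2/64}\big).$$

The proof, and the origin of its method, are given in the Appendix. Put $c_*=\delta/4$, with $\delta$ from Proposition 1, and

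$$\mathcal E_N(\eta)=\eta+\sqrt{\frac dN}\int_\eta^1\mathbf 1\{m(s)\ell>c_*N\}\sqrt{\log\Big(2+\frac{m(s)d}N\Big)}\,ds.$$

**Theorem 2.** Let the model have type $(d,\ell)$, let $0\le w\le1$, and let $0<\eta\le1$. For every finitely supported prior $\pi$ and every $N\ge1$, there is a prior $\pi'$ with at most $N$ atoms such that

$$|r_{\mathbf M}(\pi')-r_{\mathbf M}(\pi)|\le C\mathcal E_N(\eta)\quad\text{for every POVM }\mathbf M.$$

We remove atoms by repeated partial coloring, a scheme used for spectral sparsification by Reis and Rothvoss [16].

*Proof.* The left-hand side is at most $1$. So we may assume $\eta\le1/4$, $N\ge1/c_*$ and $\mathcal E_N(\eta)<\infty$.

*Step 1: nets.* Let $F=\operatorname{supp}\pi$. Choose $J\ge1$ with $2\eta\le2^{-J}<4\eta$, and put $m_j=m(2^{-j})$. For $1\le j\le J$, take a $2^{-j}$-net $T_j$ of at most $m_j$ points in the set $\{w(\cdot,u)|_F:u\in U\}$, for the supremum norm. Put $T_0=\{0\}$.

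Give each point of $T_j$ a parent in $T_{j-1}$ at distance at most $2^{1-j}$. Let $\Delta_j$ be the set of differences between points of $T_j$ and their parents.

Round $w(\cdot,u)|_F$ to the first nearest point of $T_J$. This is a Borel operation in $u$, and it changes every risk on $F$ by at most $4\eta$. Writing $\pi_i,\rho_i$ for $i\in F$, the rounded average risk is

$$\sum_{a\in T_J}\operatorname{Tr}\Big[M_a\sum_i\pi_ia_i\rho_i\Big], \tag{3}$$

where $(M_a)$ is a finite POVM. It suffices to approximate (3).

Let $j_0$ be the largest $j\in\{1,\dots,J\}$ with $m_j\ell\le c_*N$, or $0$ if there is none. For $j_0<j\le J$ put

$$t_j^2=C_1\big(\log(2+m_jd/N)+j-j_0\big).$$

We fix the absolute constant $C_1\ge900$ so large that

$$\sum_{j>j_0}20m_jd\,e^{-t_j^2/64}\le20N\sum_{k\ge1}e^{-C_1k/64}\le\delta N/2. \tag{4}$$

*Step 2: removing a fixed fraction of the atoms.* Suppose that the current prior $\pi$ has $n>N$ atoms. On the support of $\bar\rho=\sum\pi_i\rho_i$ define

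$$A_i=\pi_i\bar\rho^{-1/2}\rho_i\bar\rho^{-1/2}.$$

These matrices are positive and sum to the identity, whose trace is at most $d$. So the set $\mathcal I$ of atoms with $\operatorname{Tr}A_i\le2d/n$ has at least $n/2$ elements, and

$$\sum_{i\in\mathcal I}A_i^2\le\frac{2d}nI.$$

Let $E\subseteq\mathbf R^{\mathcal I}$ be the subspace defined by

$$\sum_ix_i\pi_i=0,\qquad\sum_ix_i\pi_ia_i\rho_i=0\quad(a\in T_{j_0}).$$

Its codimension is at most $1+c_*N\le\delta|\mathcal I|$. For $j>j_0$ let

$$K_j=\Big\{x\in E:\Big\|\sum_ix_ib_iA_i\Big\|\le2^{1-j}t_j\sqrt{2d/n}\ \text{ for all }b\in\Delta_j\Big\}.$$

The block matrix $X(x)=\bigoplus_{b\in\Delta_j}\sum_ix_ib_iA_i$ has size at most $m_jd$. The sum of $X(e)^2$ over an orthonormal basis of $\mathbf R^{\mathcal I}$ does not depend on the basis. Hence the sum over an orthonormal basis of $E$ is at most $4^{1-j}(2d/n)I$, and Lemma 1 gives

$$\gamma_E(K_j)\ge\exp(-20m_jd\,e^{-t_j^2/64}).$$

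By Proposition 2 and (4), the set $K=E\cap\bigcap_jK_j$ has $\gamma_E(K)\ge e^{-\delta|\mathcal I|}$. Apply Proposition 1, and change the sign of the resulting point if necessary. We get $x\in K\cap[-1,1]^{\mathcal I}$ with at least $\delta n/4$ coordinates equal to $-1$. Set $x_i=0$ outside $\mathcal I$. Then $\pi_i^+=\pi_i(1+x_i)$ is a prior with at most $(1-\delta/4)n$ atoms.

Each $a\in T_J$ is the sum of a point of $T_{j_0}$ and one element of each $\Delta_j$, $j>j_0$. Therefore

$$-\varepsilon_n\bar\rho\le\sum_i(\pi_i^+-\pi_i)a_i\rho_i\le\varepsilon_n\bar\rho,\qquad\varepsilon_n=\sqrt{2d/n}\sum_{j>j_0}2^{1-j}t_j.$$

Since $\sum_a\operatorname{Tr}M_a\bar\rho=1$, the quantity (3) changes by at most $\varepsilon_n$.

*Step 3: summing the errors.* Repeat Step 2 until at most $N$ atoms remain. The values of $n$ that occur exceed $N$ and decrease geometrically. The total error is therefore at most

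$$C\sqrt{d/N}\sum_{j>j_0}2^{-j}t_j\le C\sqrt{d/N}\sum_{j=j_0+1}^J2^{-j}\sqrt{\log(2+m_jd/N)}.$$

Here the contribution of the terms $j-j_0$ has been absorbed into the first summand. For $j>j_0$ and $s\in[2^{-j-1},2^{-j}]$ we have $m(s)\ge m_j>c_*N/\ell$. So the last sum is at most twice the integral in $\mathcal E_N(\eta)$. ∎

We can now state the main result.

**Theorem 3** (quantum minimax theorem with a rate). Let $0\le w\le1$, and let $\mathcal P$ be any nonempty closed convex class of POVMs. If $\rho$ has type $(d,\ell)$, then for all $N\ge1$ and $0\le\eta\le1$,

$$0\le V-V_N\le C\mathcal E_N(\eta).$$

More generally, suppose that $\sup_\theta\|\rho(\theta)-\rho'(\theta)\|_1\le\tau$ for some model $\rho'$ of type $(d,\ell)$. Then $V-V_N\le2\tau+C\mathcal E_N(\eta)$.

*Proof.* Replacing $\rho$ by $\rho'$ changes each risk by at most $\tau$. For $\eta>0$ and finitely supported $\pi$, Theorem 2 applied to $\rho'$ gives

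$$\inf_{\mathbf M\in\mathcal P}r_{\mathbf M}(\pi)\le V_N+2\tau+C\mathcal E_N(\eta).$$

Take the supremum over $\pi$ and use Theorem 1. The case $\eta=0$ follows by monotone convergence. ∎

In the setting of [1] with a continuous loss, the model is compact in trace norm and every $m(s)$ is finite. So $\tau$ and $\eta$ can be taken arbitrarily small, and Theorem 3 gives a quantitative form of (1) in infinite dimensions as well.

The related general results that we know are qualitative. Bogomolov [17] proves that minimax measurements exist. Quadeer, Tomamichel and Ferrie [18] construct asymptotically minimax Bayes estimators for Bregman losses. Duanmu, Roy and Schrittesser [19] prove $V_N\to V$ for classical problems with totally bounded parameter space and Lipschitz risks.

## 5 Least favorable priors

### 5.1 A lower bound

We need many states that are linearly independent in a quantitative sense, and sign vectors with a similar property. The statement on sign vectors is a standard embedding of Kashin type.

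**Lemma 2.** There is an absolute integer $L$ such that, for every $h\ge1$, some $\xi_1,\dots,\xi_{Lh}\in\{\pm1\}^h$ satisfy

$$\frac1{Lh}\sum_r|\langle\xi_r,z\rangle|\ge\frac{|z|}4\ge\frac{\|z\|_1}{4\sqrt h}\qquad(z\in\mathbf R^h).$$

*Proof.* Choose all signs independently. For a unit vector $z$, the variable $|\langle\xi_r,z\rangle|$ is subgaussian with an absolute constant, and its mean lies in $[1/\sqrt3,1]$. The average is within $0.1$ of this mean except with probability $2e^{-cLh}$. For large $L$ this holds simultaneously on a $0.1$-net of the sphere with at most $21^h$ points. The average is a seminorm in $z$, so it is at most $1.1/0.9$ on the sphere. It is then at least $1/\sqrt3-0.1-0.11/0.9>1/4$ there. ∎

**Lemma 3.** There is an absolute $c_1\in(0,1]$ such that, for all integers $1\le h\le d$, there are $q\ge c_1dh$ states $\rho_1,\dots,\rho_q$ on $\mathbf C^d$ with

$$\Big\|\sum_gz_g\rho_g\Big\|_1\ge\frac{\|z\|_1}{30\sqrt h}\qquad(z\in\mathbf R^q).$$

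*Proof.* Let $\Lambda\ge10^4$ be a large absolute integer. Take independent $\Lambda h\times h$ matrices $K_1,\dots,K_h$ with independent $N(0,1/(\Lambda h))$ entries. By Proposition 4, all $\|K_j\|\le1.02$ with probability at least $3/4$.

Fix $k$ of the indices $j$ and a unit vector $y_j$ for each. Let $Y$ be the matrix with rows $K_jy_j$. Proposition 4 gives $\mathbb E\|Y\|_1\ge0.99k$. The trace norm is $\sqrt{k/(\Lambda h)}$-Lipschitz in the standardized entries of $Y$, so

$$\Pr(\|Y\|_1<0.98k)\le\exp(-5\cdot10^{-5}\Lambda hk).$$

There are at most $(h\,201^h)^k$ choices of $k$ indices and of vectors from a $0.01$-net of the sphere. For large $\Lambda$, a union bound over these choices and over $k$ gives matrices with $\|K_j\|\le1.02$ for which none of the bad events occurs. Moving from the net to arbitrary unit vectors changes $\|Y\|_1$ by at most $0.0102k$. Hence $\|Y\|_1\ge0.96k$ for every choice of indices and unit vectors.

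The Hilbert–Schmidt norm of $Y$ is at most $1.02\sqrt k$. So its first $\lceil k/2\rceil-1$ singular values sum to at most $0.73k$, and $s_{\lceil k/2\rceil}(Y)\ge1/5$.

Now let $z_1,\dots,z_h\in\mathbf R^h$ be arbitrary, with lengths $t_1\ge\dots\ge t_h$ after sorting. Let $Z$ have rows $K_jz_j$. Keeping only the rows of the $k$ longest $z_j$ shows that $s_{\lceil k/2\rceil}(Z)\ge t_k/5$. Summing over $k$ gives

$$\|Z\|_1\ge\frac1{10}\sum_j|z_j|\ge\frac1{10\sqrt h}\sum_j\|z_j\|_1.$$

For $j,l\le h$, let $\rho_{jl}$ be the projection onto $e_j\oplus K_je_l\in\mathbf C^{(\Lambda+1)h}$. The upper right block of $\sum z_{jl}\rho_{jl}$ is the matrix $Z$ for the coefficients $z_{jl}/(1+|K_je_l|^2)$. The denominators are less than $3$, so these $h^2$ states satisfy the required inequality. Copies of the family placed in orthogonal subspaces satisfy it jointly.

If $d>\Lambda$, carry out the construction with $h'=\min\{h,\lfloor d/(\Lambda+1)\rfloor\}$ and take as many copies as fit in $\mathbf C^d$. This gives $q\ge dh/(4(\Lambda+1)^2)$. If $d\le\Lambda$, take $d$ orthogonal pure states. ∎

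Put

$$\varphi(N,d,m)=\min\Big\{1,\sqrt{\frac dN\log\Big(2+\frac{md}N\Big)}\Big\}.$$

**Theorem 4.** There are absolute constants $c_0,c>0$ with the following property. Suppose that $U$ contains $m\ge2$ points at mutual distance at least $s\in(0,1]$, and that $1\le N\le c_0md^2$. Then there are a model on $\mathbf C^d$ with finite $\Theta$, and a loss in $[0,1]$ that is $1$-Lipschitz in $u$, such that for the class of all POVMs

$$V-V_N\ge c\,s\,\varphi(N,d,m).$$

*Proof.* *Step 1: a reduction.* Consider vectors $a(1),\dots,a(m)\in[-1,1]^p$ and states $\rho_1,\dots,\rho_q$, with $pq\ge2N$. For $x\in\mathbf R^{pq}$ put

$$X_j(x)=\sum_{y,g}x_{yg}a_y(j)\rho_g.$$

Suppose that

$$\max_{\text{POVMs }(M_j)}\sum_j\operatorname{Tr}M_jX_j(x)\ge\alpha\sum_{y,g}|x_{yg}|\quad\text{for all }x. \tag{5}$$

We construct a problem with $V-V_N\ge s\alpha/10$.

Let $\Theta$ consist of the pairs $(y,g)$ and one more point $*$. The pair $(y,g)$ has state $\rho_g$ and gains $\tilde a_{(y,g)}(j)=a_y(j)$. The point $*$ has state $q^{-1}\sum_g\rho_g$ and gains $\tilde a_*(j)=-p^{-1}\sum_ya_y(j)$. With $u_1,\dots,u_m$ the separated points, define

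$$w(\theta,u)=\tfrac12-\sum_j\tilde a_\theta(j)b_j(u),\qquad b_j(u)=\big(\tfrac s2-\operatorname{dist}(u,u_j)\big)_+.$$

At most one $b_j$ is positive at any point. If $b_j(u)$ and $b_{j'}(v)$ are both positive with $j\ne j'$, their sum is at most $\operatorname{dist}(u,v)$. Hence $w$ is $1$-Lipschitz and takes values in $[0,1]$.

For a prior $\pi$ put $x_{yg}=\pi(y,g)-\pi(*)/(pq)$. Then

$$r_{\mathbf M}(\pi)=\tfrac12-\sum_j\int b_j(u)\operatorname{Tr}X_j(x)M(du).$$

The prior with $\pi(*)=1/2$ and equal mass on the pairs has $x=0$. Thus $V\ge1/2$.

A prior with at most $N$ atoms vanishes on at least half of the pairs, so

$$\sum|x_{yg}|\ge\max\{\pi(*)/2,\ |1-2\pi(*)|\}\ge1/5.$$

Using POVMs supported on $\{u_j\}$ in (5) gives $V_N\le1/2-s\alpha/10$.

It remains to arrange (5) with $\alpha\ge c\varphi$. Unused vectors $a(j)$ are set to zero. Put $p_0=\max\{1,\lfloor m/(2L)\rfloor\}$, so that $p_0\ge m/(4L)$.

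*Step 2: the case $2N\le dp_0$.* Take $q=d$ orthogonal pure states and $p=\lceil2N/d\rceil\le p_0$. The measurement can read $g$. So it suffices that $\max_j\langle a(j),z\rangle\ge\alpha\|z\|_1$ for all $z\in\mathbf R^p$. If $p=1$, the gains $\pm1$ give $\alpha=1$.

Otherwise $2Lp\le m$ and $p\le4N/d$. Put

$$k=\min\{p,\lfloor\log_2(m/(Lp))\rfloor\}\ge1,\qquad h=\lceil p/k\rceil.$$

With $\xi_r$ from Lemma 2, use all vectors $(\pm\xi_r,\dots,\pm\xi_r)$ with $k$ independently signed blocks, cut to their first $p$ coordinates. There are at most $Lh2^k\le m$ of them. Optimizing the signs and then averaging over $r$ gives

$$\alpha=\frac1{4\sqrt h}\ge\sqrt{\frac k{32p}}\ge c\varphi(N,d,m).$$

*Step 3: the case $2N>dp_0$.* Now $md/N\le8L$, so $\varphi\le C\sqrt{d/N}$. Take $p=p_0$ and $h=\lceil2N/(c_1pd)\rceil$. Then $hp\le4N/(c_1d)$, and $h\le d$ if $c_0=c_1/(8L)$. The states of Lemma 3 satisfy $pq\ge2N$.

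Use the gains $\pm\xi_r$ from Lemma 2 in dimension $p$, or just $\pm1$ if $p=1$. A two-outcome measurement choosing between $\xi_r$ and $-\xi_r$ achieves

$$\Big\|\sum_g\langle\xi_r,x_{\cdot g}\rangle\rho_g\Big\|_1\ge\frac1{30\sqrt h}\sum_g|\langle\xi_r,x_{\cdot g}\rangle|.$$

Averaging over $r$ gives (5) with $\alpha=1/(120\sqrt{hp})\ge c\sqrt{d/N}$. ∎

For $d\ge2$, an arbitrarily small perturbation makes the states of this model distinct. The lower bound therefore holds under all the assumptions of [1], including identifiability.

### 5.2 The size of nearly least favorable priors

**Corollary 1** (finitely many decisions). Let $N(\varepsilon,d,m)$ be the least $N$ such that $V-V_N\le\varepsilon$ for all models on $\mathbf C^d$, all losses in $[0,1]$ with $m$ decisions, and all classes $\mathcal P$. There is an absolute $\varepsilon_0>0$ such that, for $d\ge1$, $m\ge2$ and $0<\varepsilon\le\varepsilon_0$, this number equals (2) up to absolute constant factors.

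*Proof.* We have $m(s)\le m$. Theorem 3 with $\eta=0$ gives $V-V_N\le C\varphi(N,d,m)$, and also $V=V_N$ for $N\ge md^2/c_*$. Theorem 4 with the discrete metric gives a gap of at least $c\varphi(N,d,m)$ for $N\le c_0md^2$.

The function $\varphi$ is nonincreasing in $N$. Put $x=m\varepsilon^2$ and evaluate it at $N=Ad\varepsilon^{-2}\log(2+x)$. For $A\ge2$ we get $\varphi\le\varepsilon/\sqrt A$. For $A\le1$ we get $\varphi\ge\min\{1,c\varepsilon/\sqrt A\}$, because $\log(2+x/\log(2+x))\ge c\log(2+x)$. Taking $A$ large proves the upper bound, and taking $A$ small proves the lower bound. ∎

**Corollary 2** (Lipschitz losses). Let $U=[0,1]^k$ with the maximum metric, and let $N\ge d$. Consider models on $\mathbf C^d$ and losses in $[0,1]$ that are $1$-Lipschitz in $u$. Up to factors depending only on $k$, the largest possible value of $V-V_N$ is

$$\sqrt{d/N}\,\min\{1,(d^2/N)^{1/k}\}.$$

For commuting models, $V-V_N\le C_k(d/N)^{1/2+1/k}$.

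*Proof.* Here $m(s)\le s^{-k}$. Let $\ell=d^2$, or $\ell=d$ in the commuting case, and put $s_1=\min\{1,(\ell/(c_*N))^{1/k}\}$. The integrand in $\mathcal E_N(0)$ vanishes for $s>s_1$, and $s_1^{-k}d/N\le1$. So the integral is at most

$$s_1\int_0^1\sqrt{\log(2+y^{-k})}\,dy.$$

This proves both upper bounds. For the lower bound, apply Theorem 4 to the grid of spacing $s=1/\lceil(N/(c_0d^2))^{1/k}\rceil$. ∎

## 6 Concluding remarks

The minimax risk of a quantum decision problem can be certified by a small prior, whose size is controlled by the dimension and the decision space. The same bound holds for every closed convex class of measurements. In the two settings of Section 5.2, the class of all POVMs already attains it.

For a general decision space, Theorem 3 integrates over scales while Theorem 4 uses a single scale, and we do not claim that they always match. We have also not considered the cost of finding the prior.

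## Appendix: Proof of Lemma 1

Estimates of this kind are tied to the matrix Spencer problem. The idea of combining a log-determinant tilt of the Gaussian measure with a matrix-weighted Poincaré inequality is not ours: we recall it from work of Akbas and Sra on that problem [20]. Matrix-weighted inequalities of this type are developed by Cordero-Erausquin [21], and the use of a determinant to gain positivity goes back to Demailly and Skoda [22]. We claim no priority for Lemma 1 and use none of these papers as an input. To obtain the factor $e^{-t^2/64}$, we take a barrier that is weak in the middle of the spectrum and strong near its edge.

### A.1 A tilted Gaussian measure

Write each $A_i$ as a real symmetric matrix of twice the size, replace it by $A_i\oplus(-A_i)$, and divide by $t$. Now $X=\sum x_iA_i$ is real symmetric of size $D'=4D$, its spectrum is symmetric about $0$, and $\sum A_i^2\le\sigma^2I$ with $\sigma=1/t\le1/30$. It suffices to show

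$$\gamma(\Omega)\ge\exp\big(-5D'e^{-1/(64\sigma^2)}\big),\qquad\Omega=\{x:\|X\|<1\}. \tag{6}$$

Fix a smooth convex $\psi$ with $\psi(y)=0$ for $y\le2$ and $\psi(y)=y-3$ for $y\ge4$. For $\beta>0$ define $f$ on $(-1,1)$ by

$$f(0)=0,\qquad f'(\lambda)=\frac\beta{1-\lambda}+\frac4\beta\,\psi\Big(\frac1{1-\lambda}\Big).$$

On $\Omega$ put

$$\Phi=\operatorname{Tr}f(X),\qquad\Psi=\tfrac12|x|^2+\Phi,\qquad G=(I-X)^{-1},\qquad B_i=G^{1/2}A_iG^{1/2}.$$

The function $\Phi$ is smooth, convex and even, with $\Phi\ge\Phi(0)=0$. It tends to infinity at $\partial\Omega$.

Matrix entries below refer to an eigenbasis of $X$, with eigenvalues $\lambda_a$. We write $G_a=(1-\lambda_a)^{-1}$, and square brackets such as $\psi[y,y']$ denote divided differences.

**Lemma 4.** At every point of $\Omega$, and for all $z_1,\dots,z_n\in\mathbf R^{D'}$,

$$\sum_{i,j}\partial_i\partial_j\Psi\,\langle z_i,z_j\rangle-\sum_{i,j}\langle B_iz_j,B_jz_i\rangle\ge\frac12\sum_i|z_i|^2.$$

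*Proof.* Put $S_{abc}=\sum_i(B_i)_{ab}(z_i)_c$ and $\omega_{ab}=\beta+4\beta^{-1}\psi[G_a,G_b]$. Then $f'[\lambda_a,\lambda_b]=\omega_{ab}G_aG_b$. The Daleckii–Krein formula and a direct expansion give

$$\sum_{i,j}\partial_i\partial_j\Phi\,\langle z_i,z_j\rangle=\sum_{a,b,c}\omega_{ab}S_{abc}^2,\qquad\sum_{i,j}\langle B_iz_j,B_jz_i\rangle=\sum_{a,b,c}S_{abc}S_{acb}.$$

Call an index $a$ *high* if $G_a\ge4$. We always have $\omega_{ab}\ge\beta$. If $a$ or $b$ is high, convexity gives $\psi[G_a,G_b]\ge\psi[4,0]=1/4$, so $\omega_{ab}\ge1/\beta$. A triple containing a high index therefore has $\omega_{ab}\omega_{ac}\ge1$, and

$$S_{abc}S_{acb}\le\tfrac12\big(\omega_{ab}S_{abc}^2+\omega_{ac}S_{acb}^2\big).$$

These triples contribute at most $\sum\omega_{ab}S_{abc}^2$ in total.

Let $B_i'$ and $z_i'$ be the restrictions to the indices that are not high. Then $\sum_iB_i'^2\le16\sigma^2I$. The remaining triples contribute

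$$\sum_{i,j}\langle B_i'z_j',B_j'z_i'\rangle\le\sum_{i,j}|B_i'z_j'|^2\le16\sigma^2\sum_j|z_j|^2.$$

The Hessian of $|x|^2/2$ is the identity and $16\sigma^2\le1/2$, so the lemma follows. ∎

### A.2 A weighted Poincaré inequality

For $h>0$, the set $\Omega_h=\{\Psi<h\}$ is symmetric and convex. It has smooth boundary and compact closure in $\Omega$. Let $\mathbb E$ denote expectation for the density proportional to $e^{-\Psi}$ on $\Omega_h$, and put $\bar G=\mathbb EG$.

**Lemma 5.** Every smooth $F:\overline{\Omega_h}\to\mathbf R^{D'}$ satisfies

$$\mathbb E\langle F,GF\rangle-\big\langle\mathbb E(GF),\bar G^{-1}\mathbb E(GF)\big\rangle\le2\sum_i\mathbb E\langle\partial_iF,G\partial_iF\rangle. \tag{7}$$

*Proof.* Put $W=Ge^{-\Psi}$. Both sides are unchanged when a constant is added to $F$. So it suffices to show that the infimum $\mu$ of

$$\sum_i\int\langle\partial_iF,W\partial_iF\rangle\Big/\int\langle F,WF\rangle$$

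over nonzero $F\in H^1(\Omega_h)$ with $\int WF=0$ is at least $1/2$.

The weight $W$ is smooth and uniformly positive on $\overline{\Omega_h}$. By Rellich's theorem, a nonconstant minimizer $F$ exists. Put $u_i=\partial_iF$ and

$$\Gamma_i=W^{-1}\partial_iW=A_iG-(\partial_i\Psi)I.$$

With $\nu=\nabla\Psi/|\nabla\Psi|$ the outer normal, $F$ is a weak solution of

$$-\sum_i(\partial_i+\Gamma_i)u_i=\mu F\ \text{ in }\Omega_h,\qquad\sum_i\nu_iu_i=0\ \text{ on }\partial\Omega_h.$$

The principal part is the scalar Laplacian. Regularity for the Neumann problem therefore makes $F$ smooth up to the boundary.

Apply $\partial_j$ to the equation, pair with $Wu_j$, sum over $j$, and integrate by parts. This gives

$$\mu\sum_j\int\langle u_j,Wu_j\rangle=\sum_{i,j}\int\langle\partial_ju_i,W\partial_iu_j\rangle-\sum_{i,j}\int_{\partial\Omega_h}\nu_i\langle\partial_ju_i,Wu_j\rangle-\sum_{i,j}\int\langle(\partial_j\Gamma_i)u_i,Wu_j\rangle.$$

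We estimate the three terms on the right, each taken with its sign. The first is nonnegative because $\partial_ju_i=\partial_iu_j$.

For the second, note that for each component $k$ the vector $((Wu_j)_k)_j$ is tangent to the boundary. Differentiate the $k$-th component of $\sum_i(\partial_i\Psi)u_i=0$ along this vector, and sum over $k$:

$$-\sum_{i,j}\partial_i\Psi\,\langle\partial_ju_i,Wu_j\rangle=\sum_{i,j}\partial_i\partial_j\Psi\,\langle u_i,Wu_j\rangle\ge0.$$

So the second term is nonnegative.

Finally, $\partial_j\Gamma_i=A_iGA_jG-(\partial_i\partial_j\Psi)I$. The integrand of the third term is thus $e^{-\Psi}$ times the left-hand side of Lemma 4, with $z_i=G^{1/2}u_i$. That term is at least $\frac12\sum_j\int\langle u_j,Wu_j\rangle$. Hence $\mu\ge1/2$. ∎

### A.3 Two test functions

Let $g=\|\bar G\|$, and let $v$ be a corresponding unit eigenvector. Take $F=(I-X)v$ in (7). Since $\mathbb EX=0$, we get

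$$1-1/g\le2\sigma^2g.$$

This excludes $g=2$. The number $g$ depends continuously on $h$ and tends to $1$ as $h\downarrow0$. Hence $g<2$ for all $h$, and $g-1\le2\sigma^2g^2\le8\sigma^2$. From $G=I+X+X^2G$ we conclude that

$$0\le\mathbb E(X^2G)=\bar G-I\le8\sigma^2I. \tag{8}$$

Next choose a smooth $\chi:\mathbf R\to[0,1]$ with $\chi=0$ on $(-\infty,1/4]$, $\chi=1$ on $[1/2,\infty)$, and $|\chi'|\le5$. Put

$$H=\mathbb E\sum_{\lambda_a>1/2}G_a,\qquad P=\mathbb E\,\#\{a:\lambda_a>1/4\},\qquad Y=\mathbb E(G\chi(X)).$$

Apply (7) to $F=\chi(X)e$, and sum over $e$ in a fixed orthonormal basis. Using $\bar G\ge I$, we obtain

$$H\le\operatorname{Tr}Y^2+2\,\mathbb E\sum_{a,b}G_a\,\chi[\lambda_a,\lambda_b]^2\sum_i(A_i)_{ab}^2.$$

Since $\chi(\lambda)\le16\lambda^2$, (8) gives $0\le Y\le128\sigma^2I$. Also $\operatorname{Tr}Y\le H+2P$. Hence $\operatorname{Tr}Y^2\le128\sigma^2(H+2P)$.

The symmetric array $\sum_i(A_i)_{ab}^2$ has row sums at most $\sigma^2$. In the last expectation, the terms with $\lambda_a>1/2$ therefore contribute at most $25\sigma^2H$. The other terms have $G_a\le2$ and vanish unless $\lambda_a$ or $\lambda_b$ exceeds $1/4$. They contribute at most $100\sigma^2P$. Altogether

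$$H\le178\sigma^2H+456\sigma^2P,$$

and $\sigma\le1/30$ gives $H\le P$.

The function $x\mapsto\operatorname{Tr}e^{\zeta X}$ is convex. Proposition 3 with $\zeta=1/(4\sigma^2)$ now yields

$$H\le P\le e^{-\zeta/4}\,\mathbb E\operatorname{Tr}e^{\zeta X}\le D'e^{-1/(32\sigma^2)}. \tag{9}$$

Let $h\to\infty$. By monotone convergence, the bounds (8) and (9) also hold for the density proportional to $e^{-\Psi}$ on all of $\Omega$. They are valid for every $\beta>0$ and every $\sigma\le1/30$.

### A.4 End of the proof

Put $\kappa=1/(32\sigma^2)$ and $\beta=e^{-\kappa/2}$. Extend $e^{-\Phi}$ by zero outside $\Omega$, and define

$$Z(\tau)=\int e^{-\Phi(\tau x)}\,d\gamma(x),\qquad0\le\tau\le1.$$

For each $x$, the integrand is nonincreasing and absolutely continuous in $\tau$. By Tonelli's theorem, $Z$ is absolutely continuous and, for almost every $\tau$,

$$-Z'(\tau)=\frac{Z(\tau)}\tau\,\mathbb E_\tau\operatorname{Tr}\big(\tau Xf'(\tau X)\big).$$

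Here $\mathbb E_\tau$ is the tilted expectation for the matrices $\tau A_i$. For $|\lambda|<1$,

$$\lambda f'(\lambda)\le\beta\Big(\frac1{1-\lambda}-1\Big)+\frac4\beta\,\frac{\mathbf 1\{\lambda>1/2\}}{1-\lambda}.$$

Apply (8) and (9) with $\tau\sigma$ in place of $\sigma$. Since $\kappa\ge1/2$, we have $\tau^{-1}e^{-\kappa/\tau^2}\le e^{-\kappa}$, and so

$$-Z'(\tau)\le D'\big(8\beta\sigma^2+4\beta^{-1}e^{-\kappa}\big)Z(\tau)\le5D'\beta\,Z(\tau).$$

As $Z(0)=1$ and $\Phi\ge0$, it follows that $\gamma(\Omega)\ge Z(1)\ge e^{-5D'\beta}$. This is (6). ∎

## References

1. F. Tanaka, Quantum minimax theorem, arXiv:1410.3639.
2. A. Wald, *Statistical Decision Functions*, Wiley, 1950.
3. L. Le Cam, Sufficiency and approximate sufficiency, *Ann. Math. Statist.* 35 (1964).
4. D. Fujiki and F. Tanaka, Robust multi-hypothesis quantum-state discrimination under unknown common unitary perturbations via least favorable priors, arXiv:2609.04020.
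5. I. Althöfer, On sparse approximations to randomized strategies and convex combinations, *Linear Algebra Appl.* 199 (1994).
6. R. Lipton and N. Young, Simple strategies for large zero-sum games with applications to complexity theory, STOC 1994.
7. J. Spencer, Six standard deviations suffice, *Trans. Amer. Math. Soc.* 289 (1985).
8. V. Reis and T. Rothvoss, Approximate Carathéodory bounds via discrepancy theory, preprint, 2022.
9. H.-C. Cheng, M.-H. Hsieh and P.-C. Yeh, The learnability of unknown quantum measurements, *Quantum Inf. Comput.* 16 (2016).
10. J. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012).
11. J. Batson, D. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* 41 (2012); M. de Carli Silva, N. Harvey and C. Sato, Sparse sums of positive semidefinite matrices, *ACM Trans. Algorithms* 12 (2016).
12. T. Rothvoss, Constructive discrepancy minimization for convex sets, *SIAM J. Comput.* 46 (2017).
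13. T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, *Far East J. Theor. Stat.* 48 (2014).
14. G. Hargé, A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces, *Probab. Theory Related Fields* 130 (2004).
15. K. Davidson and S. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces* I, 2001.
16. V. Reis and T. Rothvoss, Linear size sparsifier and the geometry of the operator norm ball, SODA 2020.
17. N. A. Bogomolov, Minimax measurements in a general statistical decision theory, *Theory Probab. Appl.* 26 (1982).
18. M. Quadeer, M. Tomamichel and C. Ferrie, Minimax quantum state estimation under Bregman divergence, *Quantum* 3, 126 (2019).
19. H. Duanmu, D. M. Roy and D. Schrittesser, Statistical minimax theorems via nonstandard analysis, arXiv:2212.13250.
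20. E. Akbas and S. Sra, preprint on the matrix Spencer conjecture, 2026 (cited from memory, for attribution only).
21. D. Cordero-Erausquin, On matrix-valued log-concavity and related Prékopa and Brascamp–Lieb inequalities, *Adv. Math.* 351 (2019).
22. J.-P. Demailly and H. Skoda, Relations entre les notions de positivités de P. A. Griffiths et de S. Nakano pour les fibrés vectoriels, *Lecture Notes in Math.* 822, 1980.
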